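\documentclass[12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cL}{\mathcal{L}}

\title{Penalty search for multiple changepoint problems\\ in less than one run per segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changepoints are commonly estimated by minimising a sum of segment costs plus a penalty for each segment. As the right penalty is seldom known, one wants the optimal segmentations for a whole interval of penalties. The CROPS algorithm finds them with at most $\Delta+2$ runs of a solver such as PELT, where $\Delta$ is the amount by which the number of changepoints varies over the interval. It can therefore take quadratic time even when every run is linear. We improve on this linear dependence on $\Delta$, for every data set and every cost satisfying the pruning condition of PELT. Take as the unit of time one PELT run at twice the largest penalty. For $n$ observations, the optimal segmentations can be found exactly and deterministically in $O(W\log^5 n)$ units, where $W$ is the largest number of candidates held during that run. Whatever the value of $W$, they can also be found in $O(\Delta^{0.994})$ units. The first bound does not involve $\Delta$, and gives near-linear total time when changes are frequent. The second uses the recent subcubic algorithms for min-plus products, and we show that any exponent below one would itself yield such an algorithm.
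\end{abstract}

\section{Introduction}

Long data sequences rarely behave in the same way throughout, and dividing them into homogeneous pieces is a routine task in genomics, finance and the environmental sciences. See \citet{Truong} and \citet{FF} for reviews.

A segmentation of $y_1,\ldots,y_n$ with $m$ changepoints is a sequence of integers $0=\tau_0<\tau_1<\cdots<\tau_{m+1}=n$. Write $(s,t]$ for the segment $y_{s+1},\ldots,y_t$ and $C(s,t)$ for its cost. The \emph{constrained} and \emph{penalised} problems are to find
\begin{equation}
Q_m=\min_{\tau_{1:m}}\sum_{i=1}^{m+1}C(\tau_{i-1},\tau_i)
\qquad\text{and}\qquad
Q(\beta)=\min_m\{Q_m+(m+1)\beta\}.
\end{equation}
Default choices of $\beta$ can fail badly when the model behind $C$ is wrong, so it is usual to examine a range $B=[\beta_0,\beta_1]$, with $0\le\beta_0<\beta_1$. The function $Q$ is concave and piecewise linear. By the \emph{penalty path} we mean its $k$ linear pieces on $B$, together with an optimal segmentation for each. Let $m(\beta)$ be the least number of changepoints in a segmentation that is optimal for $\beta$, and put
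\[
\Delta=m(\beta_0)-m(\beta_1).
\]

\citet[Theorem 3.2]{HEF} proved that their CROPS algorithm finds the path with at most $\Delta+1$ runs of the PELT solver, or two runs if $\Delta=0$. A run returns one segmentation and $k$ can equal $\Delta+1$, so no better choice of the penalties to try can lower this count. Moreover PELT is fast when changes are numerous, which is when $\Delta$ can be of order $n$. The path then takes quadratic time although each run is linear.

Our main contribution, Theorem~\ref{th:main}, is that the path costs less than one run per segmentation. Suppose that PELT, run once with penalty $2\beta_1$, evaluates $T$ segment costs and never holds more than $W$ candidate changepoints. For $\Delta\ge1$ we obtain the following deterministic bounds.
\begin{center}
\begin{tabular}{lll}
\hline
Setting & Bound for CROPS & This paper\\
\hline
PELT applies & $\Delta+1$ runs & $O(T\min\{W\log^5n,\ \Delta^{0.994}\})$\\
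Boundedly many candidates & $O(n\Delta)$ & $O(n\log n)$\\
Arbitrary real costs & $O(n^2\Delta)$ & $O(n^2\Delta^{0.994})$\\
\hline
\end{tabular}
\end{center}
Merely printing every segmentation can take time of order $n^2$. We therefore return all the breakpoints and all the pairs $(m,Q_m)$ on the path explicitly, and store the segmentations with their common parts shared. Any one of them can be written out in time proportional to its number of segments.

Section~\ref{sec:back} reviews earlier methods and states the results that we use. Section~\ref{sec:method} develops the algorithms, bounds their cost and proves a converse. Section~\ref{sec:freq} applies the results to data with frequent changes, and Section~\ref{sec:disc} discusses their limits.

\section{Background}\label{sec:back}

\subsection{Segment Costs}

We assume that costs are finite real numbers. A cost evaluation, an arithmetic operation and a comparison each take unit time. We call $C$ \emph{superadditive} if
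\begin{equation}\label{eq:super}
C(s,t)+C(t,u)\le C(s,u)\qquad(s<t<u),
\end{equation}
and we set $C(s,s)=0$. Condition \eqref{eq:super} holds whenever $C$ is a sum of losses, one per observation, minimised over a segment parameter of any dimension. This covers square error and likelihood costs, including the Gaussian mean and variance cost with the variance bounded below. PELT is also stated with a constant $K\le0$ added to the left of \eqref{eq:super}. That case reduces to ours on replacing $C$ by $C+K$ and $\beta$ by $\beta-K$.

\subsection{Finding optimal segmentations}

\subsubsection{A single penalty}

Let $F(t)$ be the optimal penalised cost of $(0,t]$, with $F(0)=0$. Optimal Partitioning \citep{Jackson} computes $F$ in $O(n^2)$ time. For superadditive costs, \citet{Killick} show that $F$ is also computed by the PELT recursion, which starts from $R_1=\{0\}$ and sets
\begin{equation}\label{eq:pelt}
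\begin{split}
F(t)&=\min_{s\in R_t}\{F(s)+C(s,t)+\beta\},\\
R_{t+1}&=\{t\}\cup\{s\in R_t:F(s)+C(s,t)\le F(t)\}.
\end{split}
\end{equation}
Note that a candidate is kept in the event of a tie. Stronger pruning is possible for particular families of costs \citep{Maidstone,Romano}. This speeds up each run but leaves the number of runs unchanged.

\subsubsection{A range of penalties}

Segment Neighbourhood search \citep{Auger} finds $Q_0,\ldots,Q_M$ in $O(Mn^2)$ time, and the path can be read from these values in linear time \citep{HV}. CROPS instead solves the penalised problem where two known lines cross. It is an instance of the method of \citet{ES}, which uses $O(k)$ runs. Its cost is roughly that of PELT multiplied by $k$ \citep{FF}. \citet{HEF} also recycle calculations between runs, and report modest gains.

The path is also a parametric shortest path problem of the type studied by \citet{KO}. For a graph with $T$ edges, the algorithm of \citet{YTO} takes $O(nT+n^2\log n)$ time, which is at least the price of $n$ runs. We know of no earlier guarantee for general costs that improves polynomially on one run per segmentation.

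\subsubsection{Min-plus products}

The min-plus product of matrices $D$ and $E$ has entries $\min_j(D_{ij}+E_{jl})$. \citet{AV} gave the first truly subcubic algorithms for it. \citet[Theorem 1.1]{EZ} compute the product of two real $q\times q$ matrices deterministically in $O(q^{2.99306273})$ time, using only additions, subtractions and comparisons of reals.

We also need a minimising $j$ for each entry. To get it, run their algorithm on the pairs $(D_{ij},j)$ and $(E_{jl},0)$, ordered lexicographically. This reproduces its run on $D_{ij}+\epsilon j$ and $E_{jl}$ for all small $\epsilon>0$. Infinite entries can be replaced by large finite ones. From now on $\delta\in(0,1)$ is any constant such that products with minimisers take $O(q^{3-\delta})$ time, and
\begin{equation}\label{eq:gamma}
\gamma=\frac{2+\delta}{2+3\delta}.
\end{equation}
We may take $\delta=0.0069$, so that $1-\delta<\gamma<0.9932$.

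\section{Algorithm for the whole penalty path}\label{sec:method}

We first show that one run of PELT gives a graph containing every segmentation on the path. We then give two ways of crossing this graph for all penalties at once. One suits the parts where PELT holds many candidates, and the other the parts where it holds few.

\subsection{Link between penalties}

A \emph{candidate system} is a sequence of sets with $R_1=\{0\}$ and $t\in R_{t+1}\subseteq R_t\cup\{t\}$ for $1\le t<n$. We always put $R_{n+1}=\{n\}$, and write
\[
r_t=|R_t|,\qquad T=\sum_{t=1}^n r_t,\qquad W=\max_t r_t .
\]
The system is \emph{valid} if $s\in R_t$ whenever $(s,t]$ is a segment of a segmentation that is optimal for some $\beta\in B$. The full system, $R_t=\{0,\ldots,t-1\}$, is valid for every cost.

\begin{lemma}\label{lem:one}
If $C$ is superadditive, the sets produced by \eqref{eq:pelt} with penalty $\beta^*=2\beta_1$ form a valid system.
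\end{lemma}

\begin{proof}
Let $F$ refer to the penalty $\beta^*$, and let $(s,t]$ be a segment of a segmentation optimal for some $\beta\le\beta_1$. We must show that $F(s)+C(s,u)\le F(u)$ for $s<u<t$.

Take a segmentation of $(0,u]$ that is optimal for $\beta^*$. Let $a\le s$ be the start of its segment containing $y_{s+1}$. Suppose that it has $j$ changepoints strictly between $s$ and $u$. These cut $(s,u]$ into $j+1$ segments, of total unpenalised cost $D$, say. Splitting at $s$ and using \eqref{eq:super},
\[
F(u)\ge F(a)+C(a,s)+D+(j+1)\beta^*\ge F(s)+D+j\beta^*.
\]
If $j=0$ then $D=C(s,u)$ and we are done. Otherwise, replacing $(s,t]$ by those $j+1$ segments followed by $(u,t]$ cannot improve the segmentation that is optimal for $\beta$. Hence
\[
C(s,u)+C(u,t)\le C(s,t)\le D+C(u,t)+(j+1)\beta .
\]
Since $j+1\le2j$, this gives $C(s,u)\le D+j\beta^*$, as required.
\end{proof}

\subsubsection{The candidate graph}

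Fix a valid system. Put $t_1=0$, $b_i=r_{t_i+1}$ and $t_{i+1}=\min(t_i+b_i,n)$, stopping when $t_{\nu+1}=n$. We define an acyclic graph $G$ whose vertices form disjoint \emph{blocks} $V_1,\ldots,V_{\nu+1}$. Block $V_i$ consists of a copy $A_i$ of $R_{t_i+1}$ and, if $i\le\nu$, the \emph{new} vertices $t_i+1,\ldots,t_{i+1}$. There are two kinds of edge.
\begin{itemize}
\item Within a block, each new vertex $t$ receives an edge of weight $C(s,t)+\beta$ from each $s\in R_t$. All such $s$ occur in the block.
\item Each $s\in A_{i+1}$ receives an edge of weight $0$ from the vertex $s$ of $V_i$.
\end{itemize}
The source is the only vertex of $A_1$, and the sink is the only vertex of $A_{\nu+1}$. Paths from source to sink meet each $A_i$ exactly once. They correspond to the segmentations with $\tau_{i-1}\in R_{\tau_i}$ for all $i$, so their least weight is $Q(\beta)$ for each $\beta\in B$.

\begin{lemma}\label{lem:size}
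We have $|V_i|\le2b_i$ and $b_{i+1}\le 2b_i$. Also $\sum_ib_i^2=O(T)$ and $\sum_ib_i^3=O(\sum_tr_t^2)$.
\end{lemma}

\begin{proof}
The first two claims follow from the construction and $r_{t+1}\le r_t+1$. For $2\le i\le\nu$ we have $t_i-t_{i-1}=b_{i-1}\ge b_i/2$. So the interval $(t_{i-1}+1,t_i+1]$ contains at least $\lceil b_i/2\rceil$ integers, and the last $\lceil b_i/2\rceil$ of them satisfy $r_t\ge b_i/2$. These intervals are disjoint and $b_1=b_{\nu+1}=1$. Summing over $i$ gives the result.
\end{proof}

In particular $G$ can be built in $O(T)$ time.

\subsubsection{Lists of paths}

The weight of a path in $G$ is a linear function of $\beta$, which we call its \emph{line}. Its \emph{length}, or number of edges, equals the slope of its line plus the number of block boundaries that it crosses. Call $\beta\in(\beta_0,\beta_1)$ \emph{generic} if no two different lines of paths meet there. All but finitely many values are generic. For generic $\beta$, all optimal (least weight) paths between two given vertices have the same line, and hence the same length. We can therefore replace part of an optimal path by any other optimal path with the same ends, without changing its line or length.

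A \emph{list} is a set of paths with common ends, sorted by slope, whose lines are the pieces of their lower envelope on $B$. We use two standard operations.
\begin{itemize}
\item To \emph{reduce} a collection of paths is to keep one path for each piece of its envelope. For $q$ paths with slopes in $\{0,\ldots,h\}$ this takes $O(q+h)$ time, by bucket sorting and a convex hull scan. For arbitrary slopes it takes $O(q\log 2q)$ time.
\item To \emph{join} a list from $u$ to $v$ with a list from $v$ to $x$ is to merge their breakpoints and, on each resulting interval, concatenate the two lowest paths. The time and the output size are linear in the sizes of the lists.
\end{itemize}
At any generic $\beta$, reduction keeps the lowest line, and a join contains the sum of the two lowest lines.

A concatenated path is stored as a \emph{record} of constant size, holding its line, its length and pointers to its two parts. One final pass can replace each record that has a part of slope zero by its other part. A segmentation with $m+1$ segments then unfolds as a binary tree with $m+1$ leaves, so it can be written out in $O(m+1)$ time.

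\subsection{Theoretical Results}

\subsubsection{Counting segments modulo $p$}

CROPS chooses each penalty in the light of earlier results, which prevents its runs from being carried out together. The next lemma removes this adaptivity. It is enough to use the single penalty $\bar\beta=(\beta_0+\beta_1)/2$, provided that we track the number of segments modulo
\[
p=2\Delta+1 .
\]
Call a path from the source \emph{essential} if it is an initial part of a source-to-sink path that is optimal for some generic $\beta$.

\begin{lemma}\label{lem:mod}
Let $P$ be an essential path ending at $v$. Let $P'$ be a path from the source to $v$ with a different line, whose slope is congruent to that of $P$ modulo $p$. Then $P'$ has strictly greater weight than $P$ at $\bar\beta$.
\end{lemma}

\begin{proof}
Extend $P$ to a source-to-sink path, with line $\ell$, that is optimal for a generic $\beta$. Extend $P'$ by the same edges and call the resulting line $\ell'$. If $\ell$ and $\ell'$ have equal slopes then $\ell'>\ell$ everywhere. So suppose that their slopes differ by at least $p$.

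Put $\rho=(\beta_1-\beta_0)/2$. For $e=0,1$, let $\ell_e$ be the line that is optimal at $\beta_e$ and has slope $m(\beta_e)+1$. By concavity of $Q$, the slope of $\ell$ is within $\Delta$ of that of $\ell_e$. Since $\ell(\beta)\le\ell_e(\beta)$,
\[
\ell(\beta_e)\le Q(\beta_e)+2\rho\Delta\qquad(e=0,1).
\]
If $\ell'(\bar\beta)\le\ell(\bar\beta)$, then at one of the two endpoints we have $\ell'(\beta_e)\le\ell(\beta_e)-p\rho<Q(\beta_e)$. This is impossible, because $\ell'$ is the line of a segmentation.
\end{proof}

A \emph{profile} at $v$ is a set of paths from the source to $v$, with at most one for each residue of the slope modulo $p$. It is \emph{complete} if it includes the line of every essential path ending at $v$. By Lemma~\ref{lem:mod}, any collection of paths from the source to $v$ that includes all these lines gives a complete profile when we keep, for each residue, a path of least weight at $\bar\beta$. Reducing a complete profile at the sink gives the penalty path.

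\subsubsection{Hubs}

Long paths need long lists. We compensate by storing lists between fewer vertices as the paths grow. The use of a small set of vertices that meets long optimal paths goes back to \citet{UY}. Building each such set greedily from the previous one is due to \citet{KS}. We adapt their idea so that one set serves every penalty and is also sparse locally in time.

Fix $a<c$. Let $G_{ac}$ be the subgraph on $V_a\cup\cdots\cup V_{c-1}\cup A_c$, with $A_c$ regarded as its last block. It contains every path of $G$ between its vertices. Put $h_j=3^j$. Within $G_{ac}$ we make two definitions.
\begin{itemize}
\item A set $U$ is a \emph{$j$-hub set} if, for every generic $\beta$, any two vertices whose optimal paths have length exactly $h_j$ are connected by an optimal path that meets $U$. The set $U_0$ of all vertices is a $0$-hub set.
\item A \emph{$j$-table} on a set $X$ gives, for $u,x\in X$, a list $\cL(u,x)$ of paths from $u$ to $x$ of length at most $6h_j$. For every generic $\beta$, this list must contain an optimal path whenever the optimal paths from $u$ to $x$ have length at most $6h_j$.
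\end{itemize}

\begin{lemma}\label{lem:hub}
Let $U_j\subseteq X$ be a $j$-hub set, with $U_0$ as above.
\begin{itemize}
\item[(1)] Start from a $(j-1)$-table on $X$ or, if $j=0$, from the single edges and empty paths. Perform the following update three times, simultaneously for all $u,x\in X$. Pool $\cL(u,x)$ with the joins of $\cL(u,v)$ and $\cL(v,x)$ for all $v\in U_j$, discard paths longer than $6h_j$, and reduce. The result is a $j$-table on $X$.
\item[(2)] In a $j$-table on $X$, call a path a \emph{target} if both its ends are in $U_j$ and its length is at least $h_j$. Any set of vertices that meets every target is a $(j+1)$-hub set.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a generic $\beta$. For part (1), take an optimal path of length at most $6h_j$ between vertices of $X$. If $j\ge1$, divide it into at most six stretches of length $h_j$ and a shorter remainder. Reroute each stretch optimally through a vertex of $U_j$. These vertices cut the path into at most seven optimal parts, each of length at most $2h_j=6h_{j-1}$, so the starting table contains the line of each part. If $j=0$, the edges of the path serve as the parts. By induction, after $i$ updates the table contains the line of any run of at most $2^i$ consecutive parts. Three updates therefore suffice.

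For part (2), take an optimal path of length $3h_j$. Reroute its first and last thirds through vertices $u$ and $x$ of $U_j$. The part from $u$ to $x$ has length between $h_j$ and $3h_j$. It can thus be replaced by an optimal path from $\cL(u,x)$, and that path is a target.
\end{proof}

\subsection{The algorithms}

Starting from the left, divide the blocks of $G_{ac}$ into \emph{$j$-windows} of $6h_j$ consecutive blocks, the last of which may be shorter. Each $(j+1)$-window is a union of at most three $j$-windows. Write $J^+$ for the union of a window $J$ and the next one. A path in a $j$-table that starts in the $j$-window $J$ stays in $J^+$, so lists are stored only for such pairs of ends.

\paragraph{Algorithm 1 (lists across $G_{ac}$).}
Let $N$ be the number of vertices of $G_{ac}$, and let $Z=A_a\cup A_c$. For $l=0,1,2,\ldots$:
\begin{enumerate}
\item Put $Y_j=U_j\cup\cdots\cup U_l$ for $j\le l$. Starting afresh, use Lemma~\ref{lem:hub}(1) to build a $j$-table on $Y_j\cup Z$ for $j=0,\ldots,l$ in turn, each from the restriction of the previous one.
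\item If $6h_l\ge N$, return the lists $\cL(u,x)$ for $u\in A_a$ and $x\in A_c$.
\item Otherwise, for each $l$-window, take the targets of the $l$-table that start there. Repeatedly choose a vertex lying on the most targets not yet met, until all are met. Let $U_{l+1}$ consist of all the chosen vertices.
\end{enumerate}
Every path has length less than $N$. So, by Lemma~\ref{lem:hub}, the returned lists contain an optimal path for every connected pair and every generic $\beta$.

\medskip
We now have two ways of advancing complete profiles.

A \emph{direct move} goes from $A_i$ to $A_{i+1}$. Let $\Phi(s,e)$ be the weight at $\bar\beta$ of the path with residue $e$ in the profile at $s$, or $\infty$ if there is none. For the new vertices of $V_i$ we compute
\begin{equation}\label{eq:direct}
\Phi(t,e)=\min_{s\in R_t}\{\Phi(s,e-1)+C(s,t)+\bar\beta\},\qquad e\in\mathbb Z/p\mathbb Z,
\end{equation}
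recording the minimisers. We then copy the profiles along the edges into $A_{i+1}$. Removing the last edge of an essential path leaves an essential path, so by induction the new profiles are complete.

A \emph{table move} goes from $A_a$ to $A_c$. We run Algorithm 1 and reduce the profile at each $u\in A_a$ to a list. For each $x\in A_c$, we pool the joins of these lists with the lists $\cL(u,x)$, and keep a path of least weight at $\bar\beta$ for each residue. To see that the result is complete, take an essential path to $x$, optimal for a generic $\beta$, and let $u$ be its vertex in $A_a$. Its parts before and after $u$ are both optimal for $\beta$. Their lines are therefore the lowest at $\beta$ in the two lists being joined, so their sum is in the pool.

\paragraph{Algorithm 2 (sweep with residues).}
\begin{enumerate}
\item Find optimal source-to-sink paths for $\beta_0$ and $\beta_1$, breaking ties towards fewer segments. This gives $\Delta$. If $\Delta=0$, return the first of them.
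\item Put $w=p^\gamma$ and $g=\lceil p/w\rceil$. Divide $1,\ldots,\nu$ into consecutive batches of $g$ indices and a shorter remainder. In each full batch mark an index with the least $b_i$. Also mark $1$ and $\nu+1$.
\item Start with the empty path at the source, and take the consecutive marked indices $a<c$ in order. If $b_i\le w$ for all $a\le i<c$, advance from $A_a$ to $A_c$ by one table move. Otherwise advance by direct moves.
\item Reduce the profile at the sink and return it.
\end{enumerate}

\subsection{Computational Cost}

\begin{lemma}\label{lem:cost}
Let $S=\sum_{i=a}^{c-1}b_i^3$. Algorithm 1 takes $O((S+|Z|^2N)\log^5N)$ time.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:size}, the cubes of the block sizes of $G_{ac}$ sum to $O(S)$. We bound the hub sets first, and then the cost of steps 1 and 3.

\emph{Hub sets.} Consider step 3 for an $l$-window $J$. There are at most $N^3$ targets, and each contains more than $h_l$ of the $|J^+|$ vertices of $J^+$. Each choice therefore meets at least a fraction $h_l/|J^+|$ of the remaining targets. So the number of choices is at most
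\[
\xi_J=4|J^+|\log N/h_l .
\]
As $J^+$ has at most $12h_l$ blocks, $|J^+|^3$ is at most $(12h_l)^2$ times the sum of the cubes of their sizes. Hence
\begin{equation}\label{eq:xi}
h_l\sum_J\xi_J^3=O(S\log^3N),\qquad h_l\sum_J\xi_J=O(N\log N).
\end{equation}
For a set $U$, put $\|U\|_j=(\sum_I|U\cap I|^3)^{1/3}$, where $I$ ranges over the $j$-windows. This is subadditive in $U$ and nondecreasing in $j$. An $(l+1)$-window receives vertices of $U_{l+1}$ from the choices for at most four $l$-windows. Thus \eqref{eq:xi} gives $\|U_i\|_i=O((S/h_i)^{1/3}\log N)$ and $|U_i|=O(N\log N/h_i)$ for $i\ge1$. Both bounds also hold for $i=0$, since a $0$-window has at most six blocks. Now $\|Y_j\|_j\le\sum_{i\ge j}\|U_i\|_i$, and summing geometric series gives
\begin{equation}\label{eq:Y}
h_j\|Y_j\|_j^3=O(S\log^3N),\qquad h_j|Y_j|=O(N\log N).
\end{equation}

\emph{Step 1.} Let $\eta_I$ be the number of vertices of $Y_j$ in the $j$-window $I$ and its two neighbours. The number of joins in one update is at most
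\[
\sum_I\eta_I(\eta_I+|Z|)^2=O(\|Y_j\|_j^3+|Z|^2|Y_j|).
\]
The number of stored lists obeys the same bound with $|Z|^2$ added. Each join and each list accounts for $O(h_j)$ time, and $h_j\le N$. By \eqref{eq:Y}, a table costs $O((S+|Z|^2N)\log^3N)$. There are $O(\log^2N)$ tables in all.

\emph{Step 3.} Writing out the targets would be too slow, so we work with their records. Fix an $l$-window $J$, and collect the records reachable by pointers from its targets. Such a record, if created while building the $j$-table, has both ends in $Y_j\cap J^+$. This follows by induction down the pointers, because the joins for that table take place at vertices of $U_j$ and the sets $Y_j$ are nested. We count edges and empty paths under $j=0$. Each update retains $O(h_j)$ records per pair of ends, and the ends lie in equal or adjacent $j$-windows. So the number of records collected is $O(D_J)$, where
\[
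D_J=\sum_{j\le l}h_j\sum_{j\text{-windows }I\subseteq J^+}|Y_j\cap I|^2\ \ge\ |J^+| .
\]
One choice takes two passes over these records. An upward pass marks the paths that contain a vertex already chosen. We then give each unmarked target a count of one, and in a downward pass add the count of each record to both its parts. This gives the number of unmet targets using each edge. The number through a vertex is the total over its incoming edges plus the number starting there. One choice thus takes $O(D_J)$ time.

There are at most $2h_l/h_j$ of the $j$-windows in $J^+$. Using $\xi\eta^2\le\xi^3+\eta^3$, then \eqref{eq:xi} and \eqref{eq:Y},
\[
\sum_J\xi_JD_J\le\sum_{j\le l}\Big(2h_l\sum_J\xi_J^3+2h_j\|Y_j\|_j^3\Big)=O(S\log^4N).
\]
There are $O(\log N)$ values of $l$, which completes the proof.
\end{proof}

We can now prove the main result. Its first part does not use fast min-plus products.

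\begin{theorem}\label{th:main}
Let $C$ be superadditive, and let $r_t$, $T$ and $W$ refer to one run of PELT with penalty $2\beta_1$. For every data set, the penalty path on $[\beta_0,\beta_1]$ can be computed exactly and deterministically within each of the following times.
\begin{itemize}
\item[(1)] $O\big(\log^5n\,\sum_tr_t^2\big)$, and hence $O(TW\log^5n)$.
\item[(2)] $O\big(T(\Delta+1)^\gamma\log^5(\Delta+2)\big)$, and hence $O\big(T(\Delta+1)^{0.994}\big)$.
\item[(3)] $O\big(n^2(\Delta+1)^{1-\delta}\big)$.
\end{itemize}
Parts (1) and (2) also hold for any cost supplied with a valid candidate system. Part (3) holds for every cost.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:one} and \ref{lem:size} we obtain $G$ in $O(T)$ time. For part (1), run Algorithm 1 on the whole of $G$. Then $|Z|=2$, $N=O(n)$ and $S=O(\sum_tr_t^2)$, so Lemma~\ref{lem:cost} applies.

For the other parts, step 1 of Algorithm 2 takes $O(T)$ time, so we may assume that $\Delta\ge1$. Note that $p\le2n\le2T$, and that step 4 takes $O(p\log p)$ time.

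We first bound the cost of a direct move, evaluating \eqref{eq:direct} by the usual divide and conquer. Order the vertices of $V_i$ by time. Solve the first half recursively, take account of all edges from the first half to the second, and then solve the second half recursively. If the halves have at most $q$ vertices, the middle step is a min-plus product of a $p\times q$ matrix with a $q\times q$ matrix. Cutting these into squares of side $\min(p,q)$, it takes $O(pq^2\min(p,q)^{-\delta})$ time. As $\delta<1$, the totals for successive depths of the recursion decrease geometrically. A direct move therefore takes time
\begin{equation}\label{eq:move}
O\big(p\,b_i^2\min(p,b_i)^{-\delta}\big).
\end{equation}
For part (3), use the full system and make only direct moves. Then $b_i=2^{i-1}\le n$ for $i\le\nu$, and \eqref{eq:move} sums to $O(n^2p^{1-\delta})$.

For part (2), run Algorithm 2. Consecutive marked indices satisfy $c-a<2g$, and by the choice of marks
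\[
\sum_{i\text{ marked}}b_i^2\le2+\frac1g\sum_ib_i^2=O(1+T/g).
\]
In a table move we have $N=O(gw)=O(p)$ and $S\le w\sum_{i=a}^{c-1}b_i^2$. Besides Algorithm 1, the move takes $O(|Z|p\log p+|Z|^2p)$ time. By Lemma~\ref{lem:cost} its total cost is
\[
O\Big(\Big\{w\sum_{i=a}^{c-1}b_i^2+p\,(b_a^2+b_c^2)\Big\}\log^5p\Big).
\]
Summed over the table moves, this is $O(\{wT+p+pT/g\}\log^5p)=O(Tp^\gamma\log^5p)$.

Now consider a stretch from $a$ to $c$ that is crossed by direct moves, and put $z=w/\sqrt g\le p$. By \eqref{eq:move}, a block with $b_i\ge z$ costs $O(pz^{-\delta}b_i^2)$. The other blocks of the stretch together cost $O(gpz^{2-\delta})=O(pz^{-\delta}w^2)$. This can be charged to a block of the stretch with $b_i>w$. So all the direct moves together cost $O(Tpz^{-\delta})$. Finally $g\le2p/w$, so $z^2\ge p^{3\gamma-1}/2$, and by \eqref{eq:gamma}
\[
pz^{-\delta}=O\big(p^{1-\delta(3\gamma-1)/2}\big)=O(p^\gamma).\qedhere
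\]
\end{proof}

The number $k$ of pieces can be much smaller than $\Delta$. For costs held to a fixed precision, the time can be made sublinear in $k$ as well.

\begin{corollary}\label{cor:k}
In the setting of Theorem~\ref{th:main}(2), if the costs are integers then the path can be computed in $O(Tk^{0.994}\log(n+\beta_1))$ time.
\end{corollary}

\begin{proof}
Steps 2 and 3 of Algorithm 2 can also solve the penalised problem for any $p=O(n)$ given penalties in $B$, in $O(Tp^{0.994})$ time. We index the profiles by penalty instead of by residue. A direct move then uses products of the same shape, with the penalties added afterwards. A table move evaluates its lists at the given penalties, where they are exact by continuity.

Solve the problem at $\beta_0$ and $\beta_1$. In each round, bisect every interval whose two ends have different lines, and solve at all the midpoints together. Each such closed interval contains a breakpoint of $Q$, so there are at most $2k+2$ of them. Stop when they are shorter than $n^{-2}$, which takes $O(\log(n+\beta_1))$ rounds.

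Suppose that a piece is missed. Then both its ends are breakpoints, and it lies within a single interval of the final subdivision. Breakpoints are fractions with denominators below $n$, so this interval is longer than $n^{-2}$. It therefore has the same line at both ends. That line is optimal throughout the interval, so the piece was found after all.
\end{proof}

\subsection{The Need for Fast Min-Plus Products}

The saving in Theorem~\ref{th:main}(2) is small and rests on a deep result. The following converse explains why.

\begin{theorem}\label{th:converse}
Suppose that for some $\theta\ge0$ the path can be computed for all superadditive costs in $O(T(\Delta+1)^\theta)$ time, or in $O(TW^\theta)$ time. Then the least weight of a triangle in an integer-weighted complete tripartite graph, with $q$ vertices in each part, can be found in $O(q^{2+\theta})$ time.
\end{theorem}

\begin{proof}
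Let the edge weights be $\alpha_{ij},\alpha'_{jl},\alpha''_{li}$, all of absolute value at most $M\ge1$. Put $n=4q+1$, $\Lambda=14M$ and $H=2n\Lambda(q+1)$. Name the times $0,\ldots,n$, in order, as
\[
u_0,\ldots,u_q,\quad v_1,\ldots,v_q,\quad x_1,\ldots,x_q,\quad u'_q,\ldots,u'_0 .
\]
For $1\le i,j,l\le q$, set $\omega(u_{i-1},u_i)=\omega(u'_i,u'_{i-1})=\Lambda i$ and
\[
\omega(u_i,v_j)=\alpha_{ij},\qquad\omega(v_j,x_l)=\alpha'_{jl},\qquad\omega(x_l,u'_i)=\alpha''_{li}.
\]
Set $\omega=H$ for all other pairs. Since $|\omega|\le H$, the cost $C(s,t)=\omega(s,t)+3H(t-s-1)$ is superadditive. With $\beta=3H+\lambda$, the penalised cost of a segmentation is $3Hn$ plus the sum of $\omega+\lambda$ over its segments.

Take $\lambda=-\Lambda(i+\frac12)$, where $1\le i\le q$. If some segment has $\omega=H$, the sum is positive. Otherwise the segmentation follows the first chain to some $u_d$, visits some $v_j$ and $x_l$, and follows the second chain from some $u'_{d'}$. The sum is then
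\[
\tfrac12\Lambda\{(d-i)^2+(d'-i)^2\}-\Lambda i^2+3\lambda+\alpha_{dj}+\alpha'_{jl}+\alpha''_{ld'} .
\]
As $\Lambda/2>6M$, the minimum has $d=d'=i$, and it is negative. So $Q(3H+\lambda)$ determines the least weight of a triangle through vertex $i$. The path on $[0,3H]$ gives this for every $i$. Since $T\le n^2$, $W\le n$ and $\Delta+1\le n$, the result follows.
\end{proof}

\citet{VW} show that a truly subcubic algorithm for detecting a negative triangle gives truly subcubic algorithms for integer min-plus products and all-pairs shortest paths. Any bound with $\theta<1$ therefore implies algorithms of the kind that were first found in 2026.

\section{Application to data with frequent changes}\label{sec:freq}

We now give conditions on the data under which the whole path takes near-linear time. Let $C$ be superadditive. Call $(a,c]$ a \emph{barrier} if
\[
C(a,c)-C(a,b)-C(b,c)>6\beta_1\quad\text{for some }a<b<c .
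\]
For square error, two adjacent runs of $d$ observations form a barrier if their means differ by more than $(12\beta_1/d)^{1/2}$.

\begin{theorem}\label{th:freq}
\begin{itemize}
\item[(1)] If every $L$ consecutive observations contain a barrier, then $W\le L$ and the path can be computed in $O(nL^2\log^5n)$ time.
\item[(2)] If the data are random and $\mathrm E(r_t^3)\le\kappa$ for all $t$, then the path can be computed in $O(\kappa n\log n)$ expected time. For fixed data, it can be computed in $O(W^3n\log n)$ time.
\item[(3)] Divide the data into consecutive stretches of $L$ observations. Suppose that each full stretch contains a barrier with probability at least $\pi>0$, conditionally on the earlier ones. Then the path can be computed in $O((L/\pi)^3n\log n)$ expected time.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(a,c]$ be a barrier and let $s\le a$. With penalty $2\beta_1$,
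\[
F(c)\le F(s)+C(s,a)+C(a,b)+C(b,c)+6\beta_1<F(s)+C(s,c),
\]
so $s\notin R_{c+1}$. Hence $r_t\le d$ whenever the $d$ observations before $y_t$ contain a barrier. Part (1) now follows from Theorem~\ref{th:main}(1).

For part (2) hubs are not needed. We use plain divide and conquer over separators, as in \citet{FS}. For $s\in R_{a+1}$ and $s'\in R_{c+1}$, consider the chains $s=\tau_0<\cdots<\tau_j=s'$, with $j\ge0$, such that $\tau_i>a$ and $\tau_{i-1}\in R_{\tau_i}$ for all $i\ge1$. Let $\cL_{ac}(s,s')$ be the list for their penalised costs. Its slopes are at most $c-a$, and $\cL_{0n}(0,n)$ is the penalty path.

For $a<b<c$, the last element of a chain that does not exceed $b$ lies in $R_{b+1}$. So all the lists $\cL_{ac}$ are obtained from the lists $\cL_{ab}$ and $\cL_{bc}$, by joining and reducing, in $O((c-a)r_{a+1}r_{b+1}r_{c+1})$ time. By H\"older's inequality this has expectation $O(\kappa(c-a))$. The case $c=a+1$ takes $O(r_{a+1}r_{a+2})$ time. Repeatedly halving $[0,n]$ gives the result.

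For part (3), any $(j+1)L$ consecutive observations include $j$ full stretches. Thus $\Pr\{r_t>(j+1)L\}\le(1-\pi)^j$, and part (2) applies with $\kappa=O((L/\pi)^3)$.
\end{proof}

Part (3) does not require the model to be correct. For example, it applies with $L=2$ to the square error cost for \emph{any} mean sequence observed with independent $N(0,\sigma^2)$ noise. There $\pi$ depends only on $\beta_1/\sigma^2$, although it is exponentially small in that ratio.

\paragraph{Example.}
Take the square error cost, $B=[0,1]$ and $n$ even. Let $y_{2i-1}=10i$ and $y_{2i}=10i+x_i$, where $x_1,\ldots,x_{n/2}$ are distinct numbers in $(0,1)$. Separating $y_{2i}$ from $y_{2i+1}$ lowers the cost of that pair by more than $40$. So each such pair is a barrier, and $W\le3$. No optimal segment contains such a pair, because cutting it out and separating it needs at most three more changepoints. Every even time below $n$ is therefore a changepoint, and it pays to add $2i-1$ exactly when $\beta<x_i^2/2$.

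Here $k=\Delta+1=n/2+1$. CROPS makes $n/2+1$ runs and takes $\Omega(n^2)$ time, whereas Theorem~\ref{th:freq}(2) gives $O(n\log n)$. The breakpoints of the path are the numbers $x_i^2/2$ in increasing order, so no method can be faster than sorting.

\section{Discussion}\label{sec:disc}

We have shown that the penalty path need not cost one PELT run per segmentation. In units of a single reference run, it costs $O(W\log^5n)$ however many segmentations there are, and $O((\Delta+1)^{0.994})$ however poorly PELT prunes. The worst-case bound for arbitrary real costs also improves polynomially.

The results have three limitations. First, the reference run uses the penalty $2\beta_1$, and on some data it is slower than the runs inside $B$. Running our method in alternation with CROPS gives the better of the two times, up to a factor of two. Second, the bounds are relative to PELT, and not to the faster solvers available for special costs. Third, the exponent $0.994$ is of theoretical interest only, since the known subcubic min-plus algorithms help only for enormous inputs. The procedure in Theorem~\ref{th:freq}(2) is elementary, but we have not tested it numerically.

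Any improvement in $\delta$ carries over to Theorem~\ref{th:main} through \eqref{eq:gamma}. We leave open whether $\gamma$ can be lowered to $1-\delta$ in part (2), and whether Corollary~\ref{cor:k} extends to real costs.

\end{document}
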